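# Structure and Causal Effect Identification in Additive Noise Models with Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal models whose errors are additive and form a Markov random field, i.e. the models represented by alternative acyclic directed mixed graphs. We determine what one observational distribution reveals about a generic such model when the graph is unknown. It reveals all the undirected edges. It also reveals all the directed edges, except those into a node that is dominated by each of its ancestors, where domination means inclusion of closed undirected neighborhoods. Two graphs represent the same distributions if and only if they differ only in these exceptional edges. If no node dominates another, then the mechanisms are determined too. The results hold for every hierarchical interaction structure of the errors. In particular, the whole causal model is generically identifiable when the only restriction on the dependence of the errors is the absence of the highest-order interaction. Finally, we give necessary and sufficient graphical criteria for the generic identification of the causal effect of any set of variables on any other, both when the directed edges are known and when they are not.

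## 1. Introduction

Directed acyclic graphs (DAGs) represent causal models whose errors are independent. Two families of acyclic directed mixed graphs (ADMGs) drop this requirement. The original ADMGs add bidirected edges, and a missing one states that two errors are marginally independent (Richardson, 2003). The alternative ADMGs (aADMGs) of Peña (2016) add undirected edges, and a missing one states that two errors are independent given all the others. In an aADMG, each variable is a function of its parents plus its error. Two nodes may be joined by both a directed and an undirected edge.

Peña and Bendtsen (2017) gave sufficient criteria for identifying causal effects from a known aADMG, and a necessary and sufficient one for the effect of one variable on all the others. They also showed how to learn graphs from independences. They left for future work a complete criterion for arbitrary effects and the study of equivalent graphs. Peña (2017) added a sound algorithm for arbitrary effects.

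For DAGs, additivity yields much more than independences do: A generic additive model is determined by its observational distribution, graph included (Hoyer et al., 2009; Peters et al., 2014). The extensions to dependent errors that we know of restrict the graph or the form of the model. Peña (2018) and Wang and Bhattacharyya (2021) identify chain graphs under conditions on the error variances or covariances. Wang and Drton (2023) and Ashman et al. (2023) identify original ADMGs in which no node is confounded with one of its parents. Tramontano et al. (2024) characterize the generically identifiable direct effects in linear non-Gaussian models on a known original ADMG.

In this paper, we solve the generic identification problem for all aADMGs. Say that $j$ dominates $i$ if $j$ is equal or joined by an undirected edge to $i$ and to every undirected neighbor of $i$. Reduce a graph by deleting the directed edges into each node that is dominated by all its ancestors. We prove that a generic distribution determines the reduced graph, and that no distribution determines more. It also determines the mechanism of every node that no other node dominates. The rival models that we exclude need not be generic or even differentiable.

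A small example shows where the information comes from. Consider the graph (b) in Table 1, with $Z_1=U_1$, $Z_2=f(Z_1)+U_2$ and $Z_3=U_3$. Then
$$\log p(z)=\phi(z_1,z_2-f(z_1))+\psi(z_2-f(z_1),z_3)$$
for some $\phi$ and $\psi$. If all these functions are smooth, then
$$\frac{df}{dz_1}=-\frac{\partial_1\partial_3\log p}{\partial_2\partial_3\log p}$$
wherever the denominator is not zero. So the effect of $Z_1$ on $Z_2$ is identified as soon as $U_2$ and $U_3$ interact. The criterion of Peña and Bendtsen declares it unidentifiable, because they require identification in every model, including those without this interaction. We require it in almost every model, as is customary for linear models (Foygel et al., 2012).

| | aADMG | Directed edges left after reduction | Effect of 1 on 2, DAG known | Effect of 1 on 2, DAG unknown |
|---|---|---|---|---|
| (a) | $1\to2$, $1-2$ | none | no | no |
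| (b) | $1\to2$, $1-2-3$ | all | yes | yes |
| (c) | $1\to3\to2$, $1-2$ | all | yes | no |
| (d) | any DAG, $1-2-3-4-1$ | all | yes | yes |

*Table 1: Examples of generic identifiability.*

In (d), the DAG may be complete and any two errors may be dependent. Still, two conditional independences among the errors determine the causal order and all the mechanisms. In fact, no conditional independence is needed. Suppose only that the log-density of the $n$ errors is a sum of functions of $n-1$ errors each. We show that a generic model in this class is identifiable. For $n=2$ the assumption is independence, so this extends the generic identifiability result of Hoyer et al. (2009).

The domination relation has appeared before. Draisma et al. (2013) use it to describe the linear maps that preserve a Gaussian graphical model. Zhang et al. (2024) recover a latent Markov network, and recover each latent variable up to mixing with its dominators, which they call intimate neighbors. Our Theorem 6 has the same form as their result. They allow an arbitrary smooth mixing, but need more than $2n$ distributions. Their argument, which comes from nonlinear independent component analysis (Hyvärinen et al., 2019), turns one vanishing mixed derivative into many equations by varying the distribution. We have only one distribution. We obtain the variation by translating along the coordinate axes, in the reverse causal order of the rival model.

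Section 2 defines the models. Section 3 states three regularity conditions and proves that they hold generically. Section 4 identifies the structure, and contains the main result, Theorem 8. Section 5 gives the criteria for causal effects. Section 6 discusses what remains open.

## 2. Preliminaries

This section fixes the notation and the class of models. The set $V$ has $n$ nodes, $e_i$ is the $i$-th unit vector of $\mathbb R^V$, and smooth means infinitely differentiable. Given a DAG $D$ over $V$, we write $Pa(i)$, $An(i)$ and $De(i)$ for the parents, ancestors and descendants of $i$. A node is its own ancestor and descendant. The family of $i$ is $Fa(i)=Pa(i)\cup\{i\}$. These notions extend to sets by taking unions, and they carry a subscript when the DAG is not $D$.

An *error structure* $\Delta$ is a collection of subsets of $V$ that contains the singletons and is closed under taking subsets. Its maximal members are its *generators*. A *structure* is a pair $G=(D,\Delta)$. A *model* $M$ on $G$ has a continuous mechanism $f_i:\mathbb R^{Pa(i)}\to\mathbb R$ for each node, and a continuous potential $\phi_C:\mathbb R^C\to\mathbb R$ for each generator, such that $\exp\sum_C\phi_C(u_C)$ is integrable. The errors $U$ have density proportional to this function, and the observed variables are
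$$Z_i=f_i(Z_{Pa(i)})+U_i .$$
We often write $f_i(z)$ for $f_i(z_{Pa(i)})$. The *residual map* $r$, given by $r_i(z)=z_i-f_i(z)$, is a homeomorphism of $\mathbb R^V$ that preserves Lebesgue measure. Hence $Z$ has the continuous density $p$ given by
$$\log p(z)=\sum_C\phi_C(r_C(z))+\text{constant}.\tag{1}$$
We denote by $\mathcal P(G)$ the set of the distributions of $Z$ under the models on $G$.

An aADMG is the structure in which $\Delta$ consists of the complete sets of its undirected part. Indeed, a positive continuous density is Markov with respect to an undirected graph if and only if it factorizes over the cliques (Lauritzen, 1996, Theorem 3.9).

Let $Dom(i)$ be the intersection of the generators that contain $i$. We say that $j$ *dominates* $i$ if $j\in Dom(i)$. The relation is reflexive and transitive, and for aADMGs it is the one defined in Section 1. A node $i$ is *absorbed* if $An(i)\subseteq Dom(i)$. The *reduced structure* is $G^*=(D^*,\Delta)$, where $D^*$ is $D$ without the edges into absorbed nodes.

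A map $T:\mathbb R^V\to\mathbb R^V$ *respects domination* if $T_i(u)$ depends only on $u_{Dom(i)}$ for every $i$. Equivalently, $T_C(u)$ depends only on $u_C$ for every generator $C$. Such maps are closed under composition.

**Lemma 1.**

1. *If a homeomorphism respects domination, then so does its inverse.*
2. *Let $M$ be a model on $(D,\Delta)$, and let $f'$ be continuous mechanisms on a DAG $D'$ with residual map $r'$. If $r'\circ r^{-1}$ respects domination, then $f'$ are the mechanisms of a model on $(D',\Delta)$ with the same distribution as $M$.*

*Proof.* Fix a generator $C$, and call a set of the form $\{u:u_C=a\}$ a slice. The homeomorphism maps each slice injectively into a slice. The image is closed, and it is open in the target slice by invariance of domain. So it is the whole slice. Hence the inverse also maps slices to slices, which proves part 1. For part 2, note that $(r\circ r'^{-1})_C$ depends only on the coordinates in $C$, by part 1. Take $\phi'_C=\phi_C\circ(r\circ r'^{-1})_C$ and use Equation 1. ∎

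**Lemma 2.** $\mathcal P(G)=\mathcal P(G^*)$.

*Proof.* A model on $G^*$ is also a model on $G$. Conversely, given a model on $G$, let $f_i^*=0$ if $i$ is absorbed and $f_i^*=f_i$ otherwise. If $i$ is absorbed, then $r_i^*(z)=z_i$ is a function of $r_{An(i)}(z)$ and thus of $r_{Dom(i)}(z)$. So $r^*\circ r^{-1}$ respects domination, and Lemma 1 applies. ∎

We keep the notation $f^*$ and $r^*$ from this proof.

## 3. Regular Models

In this section, we describe the models to which our results apply. Some models must be excluded. If the errors are jointly normal, then we can regress each error on the earlier ones and add the fitted term to the mechanism. The resulting model has the same distribution and independent errors.

For a smooth model, let $A_{ik}(z)$ denote $\partial z_i/\partial u_k$, where $z=r^{-1}(u)$. It is the sum, over the directed paths from $k$ to $i$, of the products of $\partial_jf_l(z)$ over the edges $j\to l$ of the path. A *contrast* is a signed measure $\mu=\sum_{l=1}^m\pm\delta_{z^l}$ on $\mathbb R^V$ with $m\le2^n$. A smooth model on $G$ is *regular* if it satisfies the following conditions.

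- **R1.** If $j\in Pa(i)$ and $z_{Pa(i)}\ne w_{Pa(i)}$, then $t\mapsto f_i(z+te_j)-f_i(w+te_j)$ is not constant on any neighborhood of $0$.
- **R2.** Let $s\in V$, let $\mathcal C$ be a set of generators $C$ with $s\in Fa(C)$, and let $\mu$ be a contrast. If
$$t\mapsto\sum_{C\in\mathcal C}\int\phi_C(r_C(z+te_s))\,d\mu(z)$$
is constant, then the image of $\mu$ under $r_C$ is zero for every $C\in\mathcal C$.
- **R3.** If $j\in Pa(i)$ and $k\in An(i)\setminus\{i\}$, then for a dense set of $z$ the function $t\mapsto A_{ik}(z+te_j)$ is not a linear combination of the functions $t\mapsto A_{lk}(z+te_j)$ with $l\notin De(i)$.

The conditions concern the given model only and mention no rival model. Like faithfulness, they are relative to $G$: A model that does not use some edge or interaction of $G$ should be regarded as a model on a smaller structure.

Let $d=2^n(n2^n+2)$. For any number of arguments, let $\mathcal B$ be the space of polynomials of degree at most $d$ in the hyperbolic tangents of the arguments. Its members are bounded. By polynomial interpolation, they can take arbitrary values at $d$ distinct points, and arbitrary gradients at $n$ distinct points.

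Given a smooth model $M$, let $M_\theta$ be obtained by adding a member of $\mathcal B$ to each mechanism and to each potential. Here $\theta=(\alpha,\beta)$, where $\alpha$ lists the coefficients for the mechanisms and $\beta$ those for the potentials. A property holds *generically* on $G$ if, for every smooth $M$ on $G$, the model $M_\theta$ has it for Lebesgue almost every $\theta$. This is prevalence with a fixed probe space, in the terminology of Hunt et al. (1992). In particular, every smooth model has arbitrarily small perturbations with the property.

**Theorem 3.** *On every structure, regularity holds generically.*

*Proof.* We treat R1 and R2 together. Let $(s,g,F)$ be one of the following finitely many triples, computed from $M_\theta$:

- $s\in Pa(i)$, $g(z)=z_{Pa(i)}$ and $F=f_i$.
- $s$ and $\mathcal C$ are as in R2, $g=r_C$ for one $C\in\mathcal C$, and $F=\sum_{B\in\mathcal C}\phi_B\circ r_B$.

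In both cases, $g$ and $F$ are smooth in $(z,\theta)$. Moreover, one block of $\theta$ leaves $g$ unchanged and adds $\psi\circ g$ to $F$, with $\psi\in\mathcal B$ arbitrary. For a contrast $\mu$, let $\nu_t$ be its image under $z\mapsto g(z+te_s)$. We claim the following for almost every $\theta$: If $g$ is constant on no segment parallel to $e_s$, then there is no contrast with $\nu_0\ne0$ for which $\int F(z+te_s)\,d\mu$ is constant near $t=0$.

Fix $m$ and the signs of the contrast. Let $N=mn+2$, and fix rational numbers $t_1,\dots,t_N$. Consider the open set of those $(\theta,z^1,\dots,z^m,c)$, with $c\in\mathbb R$, for which $\nu_{t_1},\dots,\nu_{t_N}$ are linearly independent as functionals on $\mathcal B$. On this set, the $N$ equations
$$\int F(z+t_qe_s)\,d\mu(z)=c,\qquad q=1,\dots,N,$$
have linearly independent differentials. So their solutions form a manifold of dimension $\dim\theta+mn+1-N=\dim\theta-1$, whose projection on the space of $\theta$ is a null set. Discard these countably many null sets.

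To prove the claim, it now suffices to find arbitrarily small rationals $t_1,\dots,t_N$ that give linear independence, assuming $\nu_0\ne0$ and the hypothesis on $g$. By continuity, $\nu_t\ne0$ for small $t$. By the hypothesis, the set of $t$ for which $g(z^l+te_s)$ equals a given point is closed and nowhere dense. So we can choose $t_1,t_2,\dots$ in turn such that the points $g(z^l+t_qe_s)$ avoid all those obtained for smaller $q$. The measures $\nu_{t_q}$ are then nonzero and have disjoint supports, with at most $mN\le d$ points in total. By interpolation, they are linearly independent on $\mathcal B$.

The claim for the first kind of triple gives R1. Now let $s\in Fa(C)$. If $s\in C$, then $r_s(z+te_s)=r_s(z)+t$. If $s\in Pa(i)$ with $i\in C$, then $f_i$ is constant on no segment parallel to $e_s$, since two interior points of such a segment would violate R1. In either case, $r_C$ satisfies the hypothesis on $g$. So the claim for the second kind of triple gives R2.

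For R3, fix $i,j,k$ and a rational point $z$. Some parent $l$ of $i$ has $k\in An(l)$. Then $A_{lk}(z)$ is a nonzero polynomial in the gradients at $z$ of the mechanisms other than $f_i$. So it is nonzero for almost all perturbations of these mechanisms. Fix such perturbations, and choose distinct $t_1,\dots,t_n$ with $A_{lk}(z+t_qe_j)\ne0$. Since
$$A_{ik}=\sum_{h\in Pa(i)}A_{hk}\,\partial_hf_i,$$
the vector $(A_{ik}(z+t_qe_j))_{q}$ is an affine function of the perturbation of $f_i$, and it ranges over all of $\mathbb R^n$. The corresponding vectors for the nodes outside $De(i)$ do not involve $f_i$, and they span at most $n-1$ dimensions. Almost every perturbation of $f_i$ avoids their span. Fubini's theorem and a countable union over $z$ give R3. ∎

## 4. Structure Identification

This section shows that the distribution of a regular model determines its reduced structure. We first recover the error structure, then the directed edges, and finally discuss learning from samples.

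Throughout, $M$ is a regular model on $G=(D,\Delta)$, and $M'$ is any model on any structure $G'=(D',\Delta')$ with the same distribution. Domination refers to $\Delta$. Let $\zeta=r'^{-1}$, and let $T=r\circ\zeta$ be the homeomorphism that turns the errors of $M'$ into those of $M$. Let $<$ be a topological order of $D'$. Additivity of $M'$ gives
$$\zeta(u+te_s)_l=(\zeta(u)+te_s)_l\qquad\text{for all }l\le s.\tag{2}$$

### 4.1 Identification of the Error Structure

Given $a,b\in\mathbb R^V$ and $W\subseteq V$, let $a^W$ be the point that agrees with $b$ on $W$ and with $a$ elsewhere. The points $a^W$ with $W\subseteq S$ are the corners of a box. If $S\notin\Delta'$, then the alternating sum of $\log p\circ\zeta$ over these corners vanishes. The next lemma shows that the cancellation must occur within each generator of $\Delta$ separately.

**Lemma 4.** *If $S\notin\Delta'$, then for every generator $C$ of $\Delta$ and all $a,b$,*
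$$\sum_{W\subseteq S}(-1)^{|W|}\,\delta_{T_C(a^W)}=0 .$$
*In particular, $T_C(a^W)=T_C(a)$ for some nonempty $W\subseteq S$.*

*Proof.* Let $\mu_{a,b}=\sum_{W\subseteq S}(-1)^{|W|}\delta_{\zeta(a^W)}$. Every generator of $\Delta'$ misses some node of $S$. So Equation 1 for $M'$ gives $\int\log p\,d\mu_{a,b}=0$, and Equation 1 for $M$ gives
$$\sum_C\int\phi_C\circ r_C\,d\mu_{a,b}=0\qquad\text{for all }a,b.\tag{3}$$
We must show that the image of $\mu_{a,b}$ under $r_C$ is zero. Call the last node of $Fa(C)$ in the order $<$ the level of $C$. We use downward induction on the level, so assume the result for all $a,b$ and all generators of level greater than $s$.

Apply Equation 3 to $a+te_s$ and $b+te_s$. The generators of level greater than $s$ contribute zero. For the others, Equation 2 gives
$$r_C(\zeta(a^W+te_s))=r_C(\zeta(a^W)+te_s).$$
If the level is less than $s$, this does not depend on $t$. Hence
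$$\sum_{C\text{ of level }s}\int\phi_C(r_C(z+te_s))\,d\mu_{a,b}(z)$$
is constant in $t$, and R2 completes the induction. ∎

The next lemma shows that each error of $M$ depends on the error of the same node in $M'$.

**Lemma 5.** *Let $i\in V$, and let $j$ be the last node of $Fa(i)$ in the order $<$.*

1. *If $j\ne i$ and $T_i(u+te_j)=T_i(v+te_j)$ for all $t$ near $0$, then $\zeta(u)_i=\zeta(v)_i$.*
2. *The equality $T_i(u+\eta e_i)=T_i(u)$ does not hold on any nonempty open set of pairs $(u,\eta)$.*

*Proof.* For part 1, let $z=\zeta(u)$ and $w=\zeta(v)$. By Equation 2, we have $z_i-f_i(z+te_j)=w_i-f_i(w+te_j)$ near $t=0$. Then $z_{Pa(i)}=w_{Pa(i)}$ by R1, and so $z_i=w_i$.

For part 2, if $j=i$ then $T_i(u+\eta e_i)=T_i(u)+\eta$ by Equation 2. If $j\ne i$ and the equality holds on an open set, take a pair in it with $\eta\ne0$. Part 1 gives $\zeta(u+\eta e_i)_i=\zeta(u)_i$, which contradicts Equation 2. ∎

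**Theorem 6.** *We have $\Delta\subseteq\Delta'$. If $\Delta=\Delta'$, then $T$ and $T^{-1}$ respect domination.*

*Proof.* Fix a generator $C$ of $\Delta$. Let $O$ be the open set of pairs $(a,b)$ such that $T_C(a^W)\ne T_C(a)$ for all nonempty $W\subseteq C$. We claim that $O$ is dense. Otherwise, for some nonempty $W\subseteq C$, the equality $T_C(a^W)=T_C(a)$ holds on an open set of pairs. Take $i\in W$. Adding a small $\eta$ to $b_i$ does not change the right-hand side. So $T_i(a^W+\eta e_i)=T_i(a^W)$ on an open set of pairs $(a^W,\eta)$, which contradicts Lemma 5.

Since $O$ is not empty, Lemma 4 with $S=C$ shows that $C\in\Delta'$. Hence $\Delta\subseteq\Delta'$.

Now let $\Delta=\Delta'$ and $k\notin C$. Then $S=C\cup\{k\}$ is not in $\Delta'$. Suppose that $T_C(b)\ne T_C(a)$ for two points that differ only in coordinate $k$. For this pair, $a^{W\cup\{k\}}=b$ for all $W\subseteq C$. By continuity, every nearby pair satisfies $T_C(a^{W\cup\{k\}})\ne T_C(a)$ for all $W\subseteq C$. A nearby pair in $O$ then satisfies $T_C(a^W)\ne T_C(a)$ for all nonempty $W\subseteq S$, which contradicts Lemma 4. So $T_C(u)$ depends only on $u_C$. The statement for $T^{-1}$ follows from Lemma 1. ∎

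### 4.2 Identification of the Directed Edges

When $\Delta=\Delta'$, each residual of $M'$ is a function of some of the observed variables, and also a function of some of the errors of $M$. The next lemma lists all the functions of this kind.

**Lemma 7.** *Let $P,K\subseteq V$. Let $h:\mathbb R^V\to\mathbb R$ be continuous, and suppose that $h(z)$ is a function of $z_P$ and also a function of $r_K(z)$. Then $h(z)$ is a function of the following quantities:*

- *$z_i$, for $i\in P$ with $An(i)\subseteq K$;*
- *$r_i(z)$, for $i\in K$ with $Fa(i)\subseteq P$.*

*Proof.* In this proof only, number the nodes $1,\dots,n$ in a topological order of $D$. Then $(z_1,\dots,z_i)$ and $(r_1,\dots,r_i)$ determine each other. We prove the lemma by induction on $i$ for the functions $h$ that depend only on $z_1,\dots,z_i$. The case $i=0$ is trivial.

Suppose that $i\in P$ and $An(i)\subseteq K$. For $c\in\mathbb R$, let $h_c(z)=h(z_1,\dots,z_{i-1},c)$. This is a function of $z_P$. The residuals of $(z_1,\dots,z_{i-1},c)$ are $r_1(z),\dots,r_{i-1}(z)$ and $c-f_i(z)$, and the last one is determined by $r_{An(i)}(z)$. So $h_c$ is also a function of $r_K(z)$. The induction hypothesis applies to every $h_c$. Moreover, $h(z)=h_{c}(z)$ for $c=z_i$, which is a listed quantity.

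Suppose that $i\in K$ and $Fa(i)\subseteq P$. Then $h_c(z)=h(z_1,\dots,z_{i-1},f_i(z)+c)$ is a function of $z_P$ and of $r_K(z)$. We conclude in the same way with $c=r_i(z)$.

In the remaining cases, we show that $h$ does not depend on $z_i$. This is clear if $i\notin P$ or $i\notin K$. Otherwise, there are $j\in Pa(i)\setminus P$ and $k\in An(i)\setminus K$, and $k\ne i$. Consider the vector fields
$$L_t=\sum_{l\le i}A_{lk}(z+te_j)\,\partial_l$$
on $\mathbb R^i$. The field $L_0$ is $\partial/\partial u_k$, so $L_0h=0$ in the sense of distributions. Since $h$ is invariant under translations along $e_j$, we also have $L_th=0$ for all $t$.

The coefficients of these fields depend only on $(z_1,\dots,z_{i-1})$. Let $E\subseteq\mathbb R^i$ be the span of the coefficient vectors, over all $t$, at a given point of $\mathbb R^{i-1}$. By R3, at a dense set of points every vector orthogonal to $E$ has $i$-th coordinate zero, i.e. $e_i\in E$. The dimension of $E$ is bounded and lower semicontinuous, so it is locally constant on a dense open set $O\subseteq\mathbb R^{i-1}$. Near any point of $O$, finitely many of the $L_t$ form a basis of $E$. It follows that $e_i\in E$ throughout $O$, and that $\partial_i$ is locally a combination of these $L_t$ with smooth coefficients. Hence $\partial_ih=0$ on $O\times\mathbb R$. By continuity, $h$ does not depend on $z_i$. ∎

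We can now prove the main result.

**Theorem 8.** *Let $M$ be a regular model on $G=(D,\Delta)$, and let $M'$ be any model on $G'=(D',\Delta')$ with the same distribution. Then:*

1. *$\Delta\subseteq\Delta'$.*
2. *If $\Delta=\Delta'$, then every edge of $D^*$ is in $D'$, and $f'_i-f_i$ is constant for every $i$ with $Dom(i)=\{i\}$.*
3. *If $M'$ is regular too, then $G$ and $G'$ have the same reduced structure.*

*Proof.* Part 1 is in Theorem 6. Assume that $\Delta=\Delta'$.

We first show that a node that is not absorbed comes after all its parents in $D$ in the order $<$. Suppose that the last node $j$ of $Fa(i)$ is not $i$. If $u$ and $v$ agree on $Dom(i)$, then $T_i(u+te_j)=T_i(v+te_j)$ for all $t$ by Theorem 6. Then $\zeta(u)_i=\zeta(v)_i$ by Lemma 5. So $z_i$ is a function of $r'_{Dom(i)}(z)$, and thus of $r_{Dom(i)}(z)$ by Theorem 6 and transitivity. Hence $A_{ik}$ vanishes identically for $k\notin Dom(i)$. By R3, no such $k$ is an ancestor of $i$. So $i$ is absorbed.

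Now suppose that $i$ is not absorbed. Apply Lemma 7 to $h=r'_i$, with $P=Fa_{D'}(i)$ and $K=Dom(i)$. Since $r'_i$ changes with $z_i$, so does one of the listed quantities. The quantity $z_i$ is not listed, because $i$ is not absorbed. Hence there is $l\in Dom(i)$ with
$$i\in Fa(l)\subseteq Fa_{D'}(i).$$
Suppose that $l\ne i$. The node $l$ is not absorbed, for otherwise $An(i)\subseteq An(l)\subseteq Dom(l)\subseteq Dom(i)$. So $i<l$ by the previous paragraph. But $l$ is a parent of $i$ in $D'$, which is a contradiction. Hence $l=i$, and $Pa(i)\subseteq Pa_{D'}(i)$.

If $Dom(i)=\{i\}$, then $r'_i=g\circ r_i$ for some $g$ by Theorem 6. Adding $t$ to $z_i$ adds $t$ to both residuals, so $g$ is a translation. This completes part 2.

For part 3, applying part 1 in both directions gives $\Delta=\Delta'$. By Lemma 2, some model on $(G')^*$ has the same distribution as $M$. So $D^*\subseteq(D')^*$ by part 2. The reverse inclusion follows by symmetry. ∎

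Thus $G^*$ can be read from the distribution. Among the structures that can produce the distribution, take the smallest error structure, and then the smallest DAG for it. Inclusion cannot be replaced by equality in parts 1 and 2, because a model on a structure is also a model on every larger one. The next result shows that the reduced structure is all that can be recovered.

**Corollary 9.** *$\mathcal P(G)=\mathcal P(G')$ if and only if $G$ and $G'$ have the same reduced structure.*

*Proof.* The if part is Lemma 2. Suppose that $\mathcal P(G)=\mathcal P(G')$. Both structures carry regular models by Theorem 3, so $\Delta=\Delta'$ by Theorem 8. The distribution of a regular model on $G$ lies in $\mathcal P((G')^*)$, so $D^*\subseteq(D')^*$. The reverse inclusion follows by symmetry. ∎

For instance, suppose that no node dominates another. Then $G^*=G$ for every DAG $D$. So a regular model's distribution determines its structure, its mechanisms up to additive constants, and therefore all its interventional distributions. This covers the following error structures:

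- All the proper subsets of $V$, for $n\ge2$. Only the highest-order interaction is absent.
- All the sets of at most two nodes, for $n\ge3$. Every pair of errors interacts.
- The complete sets of a cycle of length at least four, or of a complete graph without a perfect matching.
- The complete sets of almost every undirected graph. In a uniformly random graph, some node dominates another with probability at most $n^2(3/4)^{n-2}$.

As an example with domination, let the generators partition $V$, as when independent hidden causes act additively on disjoint groups of variables. Then the groups are identified. So are the parents of every node that has an ancestor outside its own group, including the parents with which it is confounded.

### 4.3 Learning from Samples

Theorem 8 yields a consistent, although exhaustive, learning procedure. Measure the distance between two distributions by the supremum distance between their distribution functions. For each structure $G'$, fix a set $\mathcal Q(G')\subseteq\mathcal P(G')$ that is closed in the space of all distributions. Given $N$ independent observations, accept $G'$ if some member of $\mathcal Q(G')$ is within $N^{-1/3}$ of the empirical distribution. Return an accepted structure that minimizes $|\Delta'|$ and, subject to this, the number of directed edges.

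**Corollary 10.** *If the data come from a regular model on $G$ whose distribution $p$ is in $\mathcal Q(G^*)$, then almost surely the procedure returns $G^*$ for all large $N$.*

*Proof.* The empirical distribution is farther than $\epsilon$ from $p$ with probability at most $c\exp(-N\epsilon^2)$, where $c$ depends only on $n$ (Kiefer, 1961). So it is almost surely within $N^{-1/3}$ of $p$ for all large $N$. The finitely many sets $\mathcal Q(G')$ are closed, so eventually $G'$ is accepted if and only if $p\in\mathcal Q(G')$. Now apply Theorem 8. ∎

## 5. Causal Effect Identification

In this section, we characterize the generically identifiable causal effects, first when $D$ is known and then when it is not.

Fix disjoint sets $X,Y\subseteq V$ and a value $x\in\mathbb R^X$. Given mechanisms $f$ and a point $z$, the *counterfactual* $\hat z$ is the unique point with $\hat z_X=x$ and $r_i(\hat z)=r_i(z)$ for all $i\notin X$. The causal effect $p(Y\mid\widehat X=x)$ is the distribution of $\hat Z_Y$.

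The effect is *identified at $M$ given $G$* if all the models on $G$ with the distribution of $M$ agree on it. It is *identified at $M$ given $\Delta$* if this holds for all the models with error structure $\Delta$, whatever their DAG.

Let $R(D)$ be the set of nodes from which a directed path that avoids $X$, possibly of length zero, leads to $Y$. The parents of these nodes are in $R(D)\cup X$. Therefore,
$$w_X=x\ \text{ and }\ r_i(w)=r_i(z)\text{ for all }i\in R(D)\quad\Longrightarrow\quad w_Y=\hat z_Y.\tag{4}$$

Both of our necessity proofs use the following lemma. It shows that certain changes of a mechanism generically change the causal effect.

**Lemma 11.** *Let $(D^0,f^0)$ be $(D,f)$ or $(D^*,f^*)$, with residual map $r^0$. Let $i\in R(D^0)$ and $j\notin De_{D^0}(i)$. Suppose that either $h=r^0_j$ and $j\in X$, or $h(z)=z_j$ and $j\in De_{D^0}(X)$. Let $f^\lambda$ be obtained from $f^0$ by adding $\lambda h$ to the mechanism of $i$. Then, generically on $G$, there is $\lambda$ such that the counterfactuals of $Z$ under $f^0$ and under $f^\lambda$ have different distributions on $Y$.*

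*Proof.* The function $h$ involves only non-descendants of $i$ in $D^0$. So $f^\lambda$ is acyclic, and its counterfactual $\hat z^\lambda$ satisfies $h(\hat z^\lambda)=h(\hat z^0)$. Hence
$$r^0_i(\hat z^\lambda)=r^0_i(z)+\lambda\,\bigl(h(\hat z^0)-h(z)\bigr),$$
whereas the other equations for $\hat z^\lambda$ do not involve $\lambda$. Choose $y\in Y$ that is reached from $i$ by a directed path in $D^0$ that avoids $X$. Let $\pi$ be the sum, over all such paths, of the products of the partial derivatives along the path. Then
$$\left.\frac{d\hat z_y^\lambda}{d\lambda}\right|_{\lambda=0}=\bigl(h(\hat z^0)-h(z)\bigr)\,\pi(\hat z^0).$$

Let $w$ equal $x$ on $X$ and zero elsewhere. Let $k=j$ in the first case of the lemma, and let $k\in X\cap An_{D^0}(j)$ in the second. Define $z$ by $r^0(z)=r^0(w)+\eta e_k$. Then $\hat z^0=w$. Moreover, $h(z)-h(w)$ equals $\eta$ in the first case and $\eta A^0_{jk}(w)+o(\eta)$ in the second, where $A^0$ is computed from $f^0$. Both $\pi(w)$ and $A^0_{jk}(w)$ are nonzero polynomials in the gradients of the mechanisms at $w$. So, for almost every $\alpha$, the derivative above is nonzero for some $z$.

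Fix such an $\alpha$. Then there is $\lambda$ for which the bounded continuous function $q(z)=\tanh\hat z^\lambda_y-\tanh\hat z^0_y$ is not identically zero. Neither $q$ nor $r$ depends on $\beta$. Up to a positive factor, the expectation of $q(Z)$ is
$$\int q(r^{-1}(u))\exp\sum_C\phi_{C,\beta}(u_C)\,du,$$
where $\phi_{C,\beta}$ are the perturbed potentials. This is a real analytic function of $\beta$, because the perturbations are bounded and linear in $\beta$.

Suppose that it vanishes identically. Differentiating at $\beta=0$ shows that the integrand at $\beta=0$ is orthogonal to every polynomial in $(\tanh u_l)_{l\in V}$. These polynomials determine finite signed measures, by the Weierstrass theorem on $[-1,1]^V$. So $q=0$, which is a contradiction. Hence the expectation is nonzero for almost every $\beta$.

Finally, the set of $\theta$ for which the two distributions agree for all $\lambda$ is closed, by dominated convergence. By Fubini's theorem, it is a null set. ∎

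### 5.1 Identification with Known Directed Edges

For each node $i$, define two sets of its parents:
$$I(i)=\{j\in Pa(i):An(j)\subseteq Dom(i)\},\qquad J(i)=\{j\in Dom(i):Fa(j)\subseteq Pa(i)\}.$$
They describe all the ambiguity that is left in the mechanisms.

**Theorem 12.** *Let $M$ be a regular model on $G$. Continuous mechanisms $f'$ on $D$ belong to a model on $G$ with the distribution of $M$ if and only if, for every $i$, the difference $f_i(z)-f'_i(z)$ is a function of $z_{I(i)}$ and $r_{J(i)}(z)$.*

*Proof.* The difference is a function of $z_{Pa(i)}$, and it equals $r'_i-r_i$. If the distributions agree, then it is also a function of $r_{Dom(i)}$ by Theorem 6. So Lemma 7 gives the only if part. Conversely, $z_{I(i)}$ and $r_{J(i)}$ are functions of $r_{Dom(i)}$. So $r'\circ r^{-1}$ respects domination, and Lemma 1 applies. ∎

**Theorem 13.** *Suppose that*
$$I(i)\cap De(X)=\emptyset\quad\text{and}\quad J(i)\cap X=\emptyset\qquad\text{for all }i\in R(D).$$
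*Then $p(Y\mid\widehat X=x)$ is identified given $G$ at every regular model. Otherwise, it is generically not identified given $G$.*

*Proof.* Assume the condition. Let $f'$ be as in Theorem 12, let $h_i=f_i-f'_i$, and let $w$ be the counterfactual of $z$ under $f'$. For $i\notin X$, we have
$$r_i(w)+h_i(w)=r_i(z)+h_i(z).$$
We show by induction in a topological order of $D$ that $r_i(w)=r_i(z)$ for all $i\in R(D)$. If $j\in I(i)$, then $j\notin De(X)$ and so $w_j=z_j$. If $j\in J(i)$, then $j$ is a parent of $i$ outside $X$. So $j\in R(D)$, and $r_j(w)=r_j(z)$ by the induction hypothesis. Hence $h_i(w)=h_i(z)$, which completes the induction. By Equation 4, $f$ and $f'$ give the same counterfactual on $Y$.

If the condition fails at $i$, take $h(z)=z_j$ with $j\in I(i)\cap De(X)$, or $h=r_j$ with $j\in J(i)\cap X$. By Theorem 12, adding any multiple of $h$ to $f_i$ gives the mechanisms of a model on $G$ with the same distribution. Now apply Lemma 11 with $D^0=D$. ∎

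For instance, consider the aADMG $1\to2$, $1-3-2$, which is the opening example of Peña and Bendtsen (2017). By their criterion, the effect of node 1 on $\{2,3\}$ is not identifiable over all models. It is identified at every regular model, because all the sets $I(i)$ and $J(i)$ are empty. Adding the edge $1-2$ gives their second example. Then $1\in J(2)$, so the effect of 1 on 2 is generically not identified.

### 5.2 Identification with Unknown Directed Edges

By Theorem 8, the distribution of a regular model determines $\Delta$. So the effects identified given $\Delta$ can be computed without any prior knowledge of the graph. They do not rely on a preference for fewer directed edges either.

**Theorem 14.** *Suppose that*
$$X\cap Dom(i)\subseteq De_{D^*}(i)\qquad\text{for all }i\in R(D^*).$$
*Then $p(Y\mid\widehat X=x)$ is identified given $\Delta$ at every regular model on $G$. Otherwise, it is generically not identified given $\Delta$.*

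*Proof.* Assume the condition. Let $M'$ be a model on $(D',\Delta)$ with the same distribution, and let $<$ be a topological order of $D'$. By Theorem 8, it is also a topological order of $D^*$. Let $h_i=f_i^*-f'_i=r'_i-r_i^*$. This is a function of the $z_j$ with $j<i$, and thus of the $r_j^*$ with $j<i$. It is also a function of $r^*_{Dom(i)}$, because $r'\circ(r^*)^{-1}$ respects domination by Theorem 6, Lemma 1 and the proof of Lemma 2. Hence $h_i$ is a function of the $r^*_j$ with $j\in Dom(i)$ and $j<i$.

Let $Q$ be the set of nodes $i$ such that no $j\in X\cap Dom(i)$ satisfies $j\le i$. Then $Q\cap X=\emptyset$, and $R(D^*)\subseteq Q$ by the condition. If $i\in Q$, $j\in Dom(i)$ and $j<i$, then $j\in Q$ by transitivity. Let $w$ be the counterfactual of $z$ under $f'$. For $i\in Q$, we have $r^*_i(w)+h_i(w)=r^*_i(z)+h_i(z)$. Induction along $<$ then gives $r_i^*(w)=r_i^*(z)$ for all $i\in Q$. By Equation 4 for $D^*$, every such $M'$ gives the same counterfactual on $Y$ as $f^*$.

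If the condition fails, take $i\in R(D^*)$ and $j\in X\cap Dom(i)$ with $j\notin De_{D^*}(i)$. Adding $\lambda r_j^*$ to $f_i^*$ gives acyclic mechanisms. By Lemmas 1 and 2, for every $\lambda$ they belong to a model with error structure $\Delta$ and the same distribution. Now apply Lemma 11 with $D^0=D^*$. ∎

For instance, the effect in the graph (c) of Table 1 is identified given $G$. It is generically not identified given $\Delta$, because node 1 dominates node 2 and is not its descendant.

The criteria in Corollary 9 and Theorems 13 and 14 involve only parents, ancestors and domination. For an aADMG, they can be checked in $O(n^3)$ time. The proofs also show that, when an effect is identified, so is the counterfactual $\hat z_Y$ of every individual observation $z$.

## 6. Conclusions

We have shown that additive noise models do not need independent errors to be identifiable. For every aADMG, and more generally for every hierarchical error structure, a generic distribution determines the reduced structure, and the reduced structure classifies the sets of distributions. We have also characterized the generically identifiable causal effects, with and without knowledge of the directed edges. In all these results, domination is the only obstacle.

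Several questions remain. Our results are generic, so they do not cover jointly normal errors, and they do not settle identification in every model as Peña and Bendtsen (2017) define it. We have not treated graphs that also have bidirected edges. For a conditional effect $p(Y\mid\widehat X,W)$, our criteria applied to $Y\cup W$ are sufficient, but we have not given a necessary condition. Finally, the procedure in Section 4.3 searches all structures, and we do not know how many observations it needs.

## References

Ashman, M., Ma, C., Hilmkil, A., Jennings, J. and Zhang, C. (2023). Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*. arXiv:2303.12703.

Draisma, J., Kuhnt, S. and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. *Annals of Statistics*, 41:1944–1969.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40:1682–1713.

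Hoyer, P. O., Janzing, D., Mooij, J. M., Peters, J. and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems 21*.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society*, 27:217–238.

Hyvärinen, A., Sasaki, H. and Turner, R. E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11:649–660.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Peña, J. M. (2016). Alternative Markov and causal properties for acyclic directed mixed graphs. *UAI*.

Peña, J. M. (2017). Causal effect identification in alternative acyclic directed mixed graphs. *Proceedings of Machine Learning Research*, 73:21–32.

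Peña, J. M. (2018). Identifiability of Gaussian structural equation models with dependent errors having equal variances. arXiv:1806.08156.

Peña, J. M. and Bendtsen, M. (2017). Causal effect identification in acyclic directed mixed graphs and gated models. *International Journal of Approximate Reasoning*, 90:56–75. arXiv:1612.07512.

Peters, J., Mooij, J. M., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157.

Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

Wang, Y. and Bhattacharyya, A. (2021). Identifiability of AMP chain graph models. arXiv:2106.09350.

Wang, Y. S. and Drton, M. (2023). Causal discovery with unobserved confounding and non-Gaussian data. *Journal of Machine Learning Research*, 24.

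Zhang, K., Xie, S., Ng, I. and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *ICML*. arXiv:2402.05052.
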